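# Spurious Attractors and a Sharp Saddle-Avoidance Threshold for Sketched Stochastic Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic sequential quadratic programming (StoSQP) method of Na and Mahoney, which solves each Newton system by $\tau$ sketch-and-project steps. Its inference theory assumes convergence to a strict local minimizer. We ask whether sketching can change *which* KKT points attract the iterates, and we show that it can. (i) For every finitely supported distribution of sketching vectors in $\mathbb R^4$ and every $\tau$, there is a quadratic program with three variables and one constraint on which the method converges almost surely, from every initial point, to the global *maximizer*. Rademacher sketches admit attracting saddles for any number of constraints and any feasible dimension of at least two. (ii) A strict saddle is avoided almost surely if $\rho^\tau<2/(1+\kappa)$, where $\rho$ is the contraction factor of the solver and $\kappa$ is the norm of the Hessian modification times the norm of the inverse KKT matrix. This threshold is sharp, including the constant. (iii) Gaussian sketches and row-norm Kaczmarz sketches avoid strict saddles for every $\tau\ge1$, and every sketch avoids nondegenerate saddles of odd index.

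## 1 Introduction

We study the stochastic program

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[f(x;\xi)]\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^m$ is deterministic. Na and Mahoney (2022) proposed for (1) an adaptive inexact StoSQP method, called AI-StoSQP. They proved that its KKT residual vanishes when the number $\tau$ of sketching steps is large. They then derived convergence rates and confidence intervals, assuming that the limit is a strict local minimizer (their Assumption 3.11). In that theory, the sketching distribution determines how large $\tau$ must be and what the limiting covariance is.

We ask whether it also affects the limit itself. *Can the sketching solver turn a saddle point, or even a maximizer, into an attractor?* One would expect not. On average the solver multiplies the Newton direction by a positive definite matrix, and without constraints this never stabilizes a saddle of the Levenberg–Marquardt iteration (Remark 3.3). We show that a single linear constraint changes the answer.

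### 1.1 Algorithm sketch

Each iteration of AI-StoSQP draws one sample and updates an averaged Hessian. It adds a modification $\Delta$ to make the Hessian positive definite on the tangent space of the constraints, and forms the KKT matrix $K$. It then applies $\tau$ random projections to the Newton system and moves along the result with an adaptive stepsize.

Let $P$ be the mean of one projection. Near a KKT point $z^\star$ whose unmodified KKT matrix is $K^\star$, the mean direction is approximately $-J(z-z^\star)$, where

$$J=\{I-(I-P)^\tau\}\,K^{-1}K^\star .$$

The existing local theory treats $K=K^\star$, in which case $J$ is positive definite. At a saddle $K\ne K^\star$, and $J$ is a product of three symmetric matrices, two of them indefinite.

### 1.2 Main results and contributions

Let $\rho=1-\lambda_{\min}(P)$ and $\kappa=\|\Delta\|\,\|K^{-1}\|$. Informally, we prove the following.

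(a) **Discrete sketches create attractors.** For $d=3$ and $m=1$, every fixed, finitely supported distribution of sketching vectors makes the maximizer of some quadratic program globally attracting, whatever $\tau$ is. This covers the uniform Kaczmarz solver and the Hessian modification used in the experiments of Na and Mahoney. For all $d\ge m+2$, an attracting saddle exists as soon as the distribution has one atom with nonzero primal and dual parts (Theorem 4.2).

(b) **A sharp threshold.** If $\Delta\succeq0$ and $\rho^\tau<2/(1+\kappa)$, sketching preserves the number of unstable directions, and the saddle is avoided (Lemma 3.1, Theorem 3.2). For all parameter values beyond this threshold, the conclusion fails (Theorem 4.4).

(c) **Avoidance at every budget.** Gaussian sketches and Kaczmarz sampling by squared row norms avoid strict saddles even for $\tau=1$. Nondegenerate saddles of odd index are avoided under every sketch (Theorem 3.2), whereas every even index can attract (Section 5).

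Thus Gaussian and Rademacher sketches, often treated as interchangeable, differ in the limits they permit. Result (b) also upgrades the global theorem of Na and Mahoney from first-order stationarity to convergence to a local minimizer, when the KKT points and the gradient noise are nondegenerate (Corollary 3.4).

### 1.3 Literature review

**Stochastic and sketched SQP.** Following Berahas et al. (2021), most global guarantees for StoSQP are of first order. This includes the recent inexact method of O'Neill and Tang (2026) and the sketched method of Ye and Na (2026). Wang et al. (2026) and Du et al. (2026) describe how accelerated sketching affects the limiting distribution at a minimizer. Fang et al. (2024) obtain second-order stationarity along a subsequence, using a trust-region method with adaptive batch sizes and explicit negative-curvature steps. To our knowledge, no earlier work examines whether sketching changes the stability of KKT points.

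**Avoidance of unstable equilibria.** Stochastic approximation avoids linearly unstable points under various conditions (Pemantle, 1990; Raimond and Tarrès, 2023; Qiu et al., 2026). These theorems take linear instability as a hypothesis, and our main task is to decide when it holds. They also do not apply directly, since our drift depends on a running Hessian average and is only Lipschitz, and our stepsize depends on the current sample. We therefore prove a variant (Lemma A.2), which combines the classical graph transform with Pemantle's two-stage escape argument.

**Inertia and stabilization.** Result (b) is in the spirit of the inertia theorem of Ostrowski and Schneider (1962) and the bounds on Jordan products of Strang (1962). The usual argument requires the factor multiplying $K^\star$ to have a positive definite symmetric part, which fails here even with exact solves. Spurious attractors are known for gradient descent–ascent (Daskalakis and Panageas, 2018), where they belong to the exact dynamics. Ours are absent from the exact dynamics and are created by the solver. Our parity argument is the determinant argument behind the odd-number limitation in feedback control (Ushio, 1996), and one of our constructions uses Riccati stabilization.

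**Notation.** We write $n=d+m$, $z=(x,\lambda)$ and $\mathcal L(z)=f(x)+\lambda^Tc(x)$. The constraint Jacobian is $G$, and the columns of $Z$ are an orthonormal basis of $\ker G$. The matrix $E\in\mathbb R^{n\times d}$ embeds the primal coordinates. The norm $\|\cdot\|$ is Euclidean or spectral. A matrix is *positive stable* if all its eigenvalues have positive real part.

**Structure of the paper.** Section 2 sets up the method. Section 3 gives the avoidance results, and Section 4 constructs attractors. Section 5 presents an explicit example, and Section 6 concludes. The proofs are in the appendices.

## 2 The AI-StoSQP Framework and Its Linearization

Let $\mathcal F_{t-1}$ be the history before iteration $t$. Given $z_t$, the method proceeds as follows.

**Step 1: Estimate the derivatives.** Draw $\xi_t$, and compute $\bar g_t=\nabla f(x_t;\xi_t)$ and $\bar H_t=\nabla^2f(x_t;\xi_t)$. Let $\bar\nabla\mathcal L_t$ and $\bar\nabla_x^2\mathcal L_t$ be the resulting estimates of $\nabla\mathcal L(z_t)$ and $\nabla^2_x\mathcal L(z_t)$. With $B_0=I$, set

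$$\hat H_t=\frac1t\sum_{i<t}\bar\nabla_x^2\mathcal L_i,\qquad B_t=\hat H_t+\Delta(z_t,\hat H_t),\qquad K_t=\begin{pmatrix}B_t&G_t^T\\G_t&0\end{pmatrix}.$$

Our main example of a modification is the Levenberg–Marquardt rule

$$\Delta(z,\hat H)=\{\gamma_0-\lambda_{\min}(Z^T\hat HZ)\}\,I\quad\text{if }\lambda_{\min}(Z^T\hat HZ)<0,\tag{2}$$

with $\Delta=0$ otherwise. Here $\gamma_0>0$ is fixed. Na and Mahoney use $\gamma_0=0.1$.

**Step 2: Sketch the Newton system.** Starting from $p_{t,0}=0$, iterate

$$p_{t,j+1}=p_{t,j}-K_tS_{t,j}(S_{t,j}^TK_t^2S_{t,j})^\dagger S_{t,j}^T(K_tp_{t,j}+\bar\nabla\mathcal L_t),$$

and let $\bar p_t=p_{t,\tau}$ (Gower and Richtárik, 2015). Given $\mathcal F_{t-1}$, the sketches $S_{t,j}$ are i.i.d. and independent of $\xi_t$. Their distribution may depend on $K_t$.

**Step 3: Update the iterate.** Set $z_{t+1}=z_t+\bar\alpha_t\bar p_t$, where $\bar\alpha_t\in[\beta_t,\beta_t+\chi_t]$ may depend on the current sample and sketches.

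We call a sketching distribution *oblivious* if it does not depend on $K_t$. We always require that no nonzero vector be almost surely orthogonal to the range of $S$, since otherwise the solver cannot converge. The *row-norm Kaczmarz* sketch (Strohmer and Vershynin, 2009) takes $S=e_i$ with probability $\|Ke_i\|^2/\|K\|_F^2$ and is not oblivious.

For nonsingular $K$, define

$$P(K)=\mathbb E[KS(S^TK^2S)^\dagger S^TK],\qquad A(K)=I-(I-P(K))^\tau .$$

Each sketching step applies an independent orthogonal projection to the error of the solver. Hence

$$\mathbb E[\bar p_t\mid\mathcal F_{t-1},\xi_t]=-A(K_t)K_t^{-1}\bar\nabla\mathcal L_t,\qquad\|\bar p_t\|\le2\|K_t^{-1}\bar\nabla\mathcal L_t\|.\tag{3}$$

Let $z^\star$ be a KKT point at which $G$ has full row rank, and let $H^\star=\nabla_x^2\mathcal L(z^\star)$. Its *index* $k$ is the number of negative eigenvalues of $Z^TH^\star Z$. It is a *strict saddle* if $k\ge1$, and it is *nondegenerate* if $Z^TH^\star Z$ is nonsingular. At a strict saddle we write

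$$K^\star=\nabla^2\mathcal L(z^\star),\qquad\Delta^\star=\Delta(z^\star,H^\star),\qquad K=K^\star+E\Delta^\star E^T,$$

$$J=A(K)K^{-1}K^\star,\qquad\rho=1-\lambda_{\min}(P(K)),\qquad\kappa=\|\Delta^\star\|\,\|K^{-1}\|.$$

We use the following inertia formula throughout (Gould, 1985). A KKT matrix with blocks $B$ and $G$, where $G$ has full row rank, has $m$ more positive and $m$ more negative eigenvalues than $Z^TBZ$, and the same nullity.

**Assumption 2.1.** The Hessians of $f$ and $c$ are locally Lipschitz. We have $\beta_t=\beta_0(t+1)^{-a}$ with $\beta_0>0$ and $a\in(1/2,1]$, and $\chi_t=O(\beta_t^{3/2})$. Given $\mathcal F_{t-1}$, the estimates $\bar g_t,\bar H_t$ are unbiased, and for constants $\Upsilon_m,\gamma_m>0$,

$$\mathbb E\|\bar g_t-\nabla f(x_t)\|^3\le\Upsilon_m,\qquad\mathbb E\|\bar H_t-\nabla^2f(x_t)\|^2\le\Upsilon_m,\qquad\operatorname{Cov}(\bar g_t)\succeq\gamma_mI .$$

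**Assumption 2.2.** At every strict saddle, $\Delta(\cdot)$ is Lipschitz near $(z^\star,H^\star)$ and $Z^T(H^\star+\Delta^\star)Z\succ0$. Moreover, $P(\cdot)$ is Lipschitz near $K$ and $P(K)\succ0$.

The moment bounds are conditions (15b) and (15d) of Na and Mahoney (2022). The covariance bound is an addition, and it concerns only the objective gradient. Assumption 2.2 holds for rule (2) with any oblivious sketch or with the row-norm sketch (Lemma A.1).

## 3 Almost Sure Avoidance of Saddle Points

### 3.1 Counting unstable directions

Let $\iota(J)$ be the number of eigenvalues of $J$ with negative real part, counted with multiplicity.

**Lemma 3.1.** Under Assumption 2.2, the following hold at a strict saddle of index $k$.

(a) If $\Delta^\star\succeq0$ and

$$\rho^\tau<\frac2{1+\kappa},\tag{4}$$

then $\iota(J)=k$.

(b) If $P(K)$ commutes with $K$, then $\iota(J)\ge k$.

(c) If the saddle is nondegenerate, then $\operatorname{sign}\det J=(-1)^k$, and hence $\iota(J)\equiv k\pmod2$.

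*Proof.* See Appendix B.1. ∎

### 3.2 Almost sure avoidance

**Theorem 3.2 (Saddle avoidance).** Suppose Assumptions 2.1 and 2.2 hold. Let $\mathcal Z$ be the set of strict saddles that satisfy at least one of the following conditions:

(a) $\Delta^\star\succeq0$ and (4) holds;

(b) $P(K)$ commutes with $K$;

(c) the saddle is nondegenerate and has odd index.

Then, from any initial point, $\mathbb P(z_t\text{ converges to a point of }\mathcal Z)=0$. For standard Gaussian sketches of any width, and for the row-norm Kaczmarz sketch, $\mathcal Z$ contains every strict saddle for every $\tau\ge1$.

*Proof.* See Appendix B.2. ∎

In cases (a) and (b), the saddles may be degenerate and need not be isolated.

**Remark 3.3.** If $m=0$ and $\Delta^\star=\delta I$, then $K^{-1}K^\star=(H^\star+\delta I)^{-1}H^\star$ is symmetric. Sylvester's law of inertia gives $\iota(J)=k$ for every sketch. Together with (c), this shows that $d=3$, $m=1$ is the smallest setting in which a nondegenerate saddle can attract under rule (2).

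We next recall the global result of Na and Mahoney (2022, Theorem 3.7). Suppose that the sketch is oblivious and $\sum_t\chi_t<\infty$. Suppose that the iterates stay in a convex compact set $\mathcal X\times\Lambda$ on which $\|\nabla^2\mathcal L\|$, $\|\nabla\mathcal L\|$ and $\|\nabla f\|$ are at most $\Upsilon_u$. Suppose also that

$$G_tG_t^T\succeq\gamma_GI,\qquad\|B_t\|\le\Upsilon_B,\qquad Z_t^TB_tZ_t\succeq\gamma_{RH}I,\qquad P(K_t)\succeq\gamma_SI,$$

where $0<\gamma_G,\gamma_{RH}\le1\le\Upsilon_B,\Upsilon_u$, and that

$$(1-\gamma_S)^\tau\le2^{-12}(\gamma_{RH}\gamma_G)^2(\Upsilon_B+\Upsilon_u)^{-5}.\tag{5}$$

Under Assumption 2.1, their theorem gives $\nabla\mathcal L(z_t)\to0$ and $z_{t+1}-z_t\to0$ almost surely.

**Corollary 3.4.** In this setting, suppose also that Assumption 2.2 holds, that $\Delta\succeq0$, and that $\mathcal X\times\Lambda$ contains finitely many KKT points. Then $z_t$ converges almost surely to a KKT point with $Z^TH^\star Z\succeq0$. If the KKT points are nondegenerate, the limit is a strict local minimizer.

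*Proof.* See Appendix B.3. ∎

## 4 Spurious Attractors

We now consider rule (2) on quadratic programs of the form

$$f(x;\xi)=\tfrac12x^THx+\xi^Tx,\qquad c(x)=Gx,\qquad\xi\sim\mathcal N(0,\sigma^2I).\tag{6}$$

We call (6) a *trap* if the origin is a nondegenerate strict saddle and $J$ is positive stable. For an oblivious sketch, this is an open condition on $(H,G)$.

**Lemma 4.1.** Let (6) be a trap, and let $\beta_t,\chi_t$ be as in Assumption 2.1. Then $z_t\to0$ almost surely, for every initial point, every $\sigma$, and every admissible choice of $\bar\alpha_t$.

*Proof.* See Appendix C.1. ∎

### 4.1 Traps for discrete sketches

**Theorem 4.2 (Traps at every budget).** Fix $\tau\ge1$ and an oblivious distribution of sketching vectors in $\mathbb R^n$. A trap of index two exists in each of the following cases:

(a) $m\ge1$, $d\ge m+2$, and the distribution has an atom $s=(s_x,s_\lambda)$ with $s_x\ne0$ and $s_\lambda\ne0$;

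(b) $d=3$, $m=1$, and the distribution has finite support.

When $d=m+2$, the attracting point is the unique global maximizer of $f$ on the feasible set.

*Proof.* See Appendices C.2 and C.3. ∎

Case (a) covers Rademacher vectors and randomly sampled rows of a Hadamard matrix. It also covers a Gaussian distribution contaminated by one such atom of arbitrarily small mass. The idea is to make $K$ nearly singular along $s$. A tiny change in the problem can then point $Ks/\|Ks\|$ in almost any direction, and this direction acts as a feedback gain that stabilizes the saddle.

**Remark 4.3.** The unboundedness of (6) is inessential. Adding $(\|x\|^2-r^2)_+^3$ to $f$ makes the problem coercive and leaves all sampled derivatives unchanged while $\|x_t\|<r$. By Lemma 4.1, the method then converges to the origin with a probability that tends to one as $r\to\infty$.

### 4.2 Sharpness of the threshold

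**Theorem 4.4 (Sharpness).** Let $\kappa_0>1$, $\rho_0\in(0,1)$ and $\tau\ge1$ satisfy $\rho_0^\tau>2/(1+\kappa_0)$. Then there are an oblivious sketching distribution and a trap with $d=3$ and $m=1$ for which $\kappa\le\kappa_0$ and $\rho\le\rho_0$.

*Proof.* See Appendix C.4. ∎

The sketch in this theorem has a random number of columns, as the original framework allows. Theorems 3.2(a) and 4.4 together identify the critical number of sketching steps, in the worst case over problems and sketches, as

$$\tau^\star=\frac{\log\{(1+\kappa)/2\}}{\log(1/\rho)} .$$

## 5 An Explicit Example

Consider (6) with

$$f(x)=-\tfrac12(x_1-3x_2)^2-\tfrac12x_2^2+3x_2x_3,\qquad c(x)=5x_3 .$$

The origin is the global maximizer on the feasible plane. Rule (2) with $\gamma_0=(11-\sqrt{117})/2\approx0.092$ gives $\Delta^\star=11I$, so that

$$K^\star=\begin{pmatrix}-1&3&0&0\\3&-10&3&0\\0&3&0&5\\0&0&5&0\end{pmatrix},\qquad K=\begin{pmatrix}10&3&0&0\\3&1&3&0\\0&3&11&5\\0&0&5&0\end{pmatrix}.$$

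**One Kaczmarz step.** For uniform row sampling and $\tau=1$, we have $J=\frac14KD^{-1}K^\star$, where $D=\operatorname{diag}(109,19,155,25)$ contains the squared row norms of $K$. The eigenvalues of $4J$ are the roots of

$$\tfrac1{25}\det(\mu D-K^\star K)=321005\mu^4-523634\mu^3+75816\mu^2-3163\mu+25 .$$

At $\mu=0,\ 0.02,\ 0.07,\ 1,\ 2$, this polynomial has signs $+,-,+,-,+$. All four roots are therefore positive, and the method converges to the maximizer with probability one. If $\sigma>0$ and the same rows are sampled with probabilities proportional to $(109,19,155,25)$, it does so with probability zero.

**Higher dimensions.** Take the direct sum of $j$ copies, so that $n=4j$. Under uniform sampling, each diagonal block of $(n/\tau)J$ equals $KD^{-1}K^\star+O(\tau/n)$, with no error when $\tau=1$. Hence traps of every even index $2j$ exist. They persist for all $\tau$ up to a constant multiple of $n$, while the condition number of $K$ stays fixed.

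## 6 Conclusion

The sketching distribution in AI-StoSQP can decide whether a maximizer repels or attracts. Condition (4) is the sharp requirement, in terms of $\rho$ and $\kappa$, for excluding attraction. For a Kaczmarz solver, sampling by squared row norms excludes it at any budget. In a given run, convergence to a strict saddle is revealed by a Hessian modification that does not vanish.

Two questions remain open. We have not characterized all oblivious distributions that admit no traps. Also, for small $\tau$ our results rule out convergence to saddles under Gaussian sketches, but they do not show that the iterates converge.

## A Auxiliary Lemmas

**Lemma A.1.** Let $K,K'$ be symmetric and nonsingular.

(a) For an oblivious sketch, $P(K)\succ0$ and $\|P(K')-P(K)\|\le\|K^{-1}\|\,\|K'-K\|$.

(b) For the row-norm sketch, $P(K)=K^2/\|K\|_F^2$. For a standard Gaussian sketch, $P(K)$ also commutes with $K$.

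(c) Let $0\prec P\preceq I$ and $A=I-(I-P)^\tau$. Then $A\succeq P$ and $\|AP^{-1}\|\le\tau$. The matrix $R(P):=A^{-1}-(\tau P)^{-1}$ satisfies $0\preceq R(P)\preceq I$.

*Proof.* (a) If $y^TP(K)y=0$, then $S^TKy=0$ almost surely, so $y=0$. The orthogonal projections $\Pi,\Pi'$ onto the ranges of $KS,K'S$ have equal rank. Hence $\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|\le\|(K-K')K^{-1}\|$.

(b) The first formula is immediate. By rotation invariance, the Gaussian $P(K)$ commutes with every orthogonal matrix that commutes with $K$. These include the reflections in the eigenspaces of $K$.

(c) For $x\in(0,1]$, we have $x\le1-(1-x)^\tau\le\tau x$ and $(1-x)^\tau\le1/(1+\tau x)$. ∎

**Lemma A.2.** Given $\mu,c_0,C_0>0$, there is $\epsilon>0$ with the following property. Let $\mathcal U,\mathcal V$ be Euclidean spaces, and let $\beta_t$ be as in Assumption 2.1. Let $w_t=(u_t,v_t)\in\mathcal U\times\mathcal V$ be $\mathcal F_{t-1}$-measurable and satisfy, for $t\ge t_0$,

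$$w_{t+1}=F_t(w_t)+\beta_t(\theta_t+r_t),\qquad F_t(u,v)=(U_tu,V_tv)+\beta_tg_t(u,v),$$

where the maps $F_t$ are deterministic. Suppose that:

(i) $\|U_tu\|\ge(1+3\mu\beta_t)\|u\|$, $\|V_t\|\le1+\mu\beta_t$, and $\|U_t-I\|+\|V_t-I\|=O(\beta_t)$;

(ii) $g_t$ is $\epsilon$-Lipschitz, $g_t(0)=0$, and $\|r_t\|\le C_0\sqrt{\beta_t}$;

(iii) $\theta_t$ is a martingale difference, and for a fixed unit vector $e\in\mathcal U$, conditionally on $\mathcal F_{t-1}$,

$$\mathbb E\|\theta_t\|^2\le C_0,\qquad\mathbb E|\langle e,\theta_t\rangle|^3\le C_0,\qquad\mathbb E\langle e,\theta_t\rangle^2\ge c_0 .$$

Then $\sup_t\|w_t\|=\infty$ almost surely.

*Proof.* **Step 1: Noise over a block.** Fix a block of consecutive times and condition on its past. Let $X=\sum\beta_i\theta_i$ and $\sigma^2=\sum\beta_i^2$ over the block, and let $X^*$ be the largest norm of a partial sum. Let $Y=\pm\langle e,X\rangle$, with either sign.

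We have $\mathbb EY=0$ and $c_0\sigma^2\le\mathbb EY^2\le C_0\sigma^2$. The Burkholder and Minkowski inequalities give $\mathbb E|Y|^3\le CC_0\sigma^3$ for an absolute constant $C$. Therefore $2\mathbb EY_+=\mathbb E|Y|\ge(\mathbb EY^2)^2/\mathbb E|Y|^3$ is at least a constant multiple of $\sigma$. Apply the Paley–Zygmund inequality to $Y_+$ and Doob's inequality to $X^*$. This yields $c_1,C_1,p>0$, depending only on $c_0,C_0$, such that

$$\mathbb P(Y\ge c_1\sigma,\ X^*\le C_1\sigma)\ge p.\tag{A.1}$$

Set $\ell=\min\{1/2,\ c_1/(8C_1)\}$ and $\epsilon=\mu\ell/2$.

**Step 2: Repelling graphs.** Let $\mathcal H$ be the set of $\ell$-Lipschitz maps $h:\mathcal V\to\mathcal U$ with $h(0)=0$. For $h\in\mathcal H$, let $\Psi=F_t^u-h\circ F_t^v$, where superscripts denote components. The map $\Psi(u,v)-U_tu$ is $\mu\beta_t$-Lipschitz in $u$ and $\ell(1+2\mu\beta_t)$-Lipschitz in $v$.

Thus $\Psi(\cdot,v)$ expands distances by at least $1+2\mu\beta_t$. By the contraction principle, it has a unique zero $(\mathcal T_th)(v)$. The same bounds give $\mathcal T_th\in\mathcal H$ and

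$$\|\Psi(u,v)\|\ge(1+2\mu\beta_t)\|u-(\mathcal T_th)(v)\|.$$

By the Arzelà–Ascoli theorem and a diagonal argument, there is a sequence $j\to\infty$ along which $\mathcal T_t\cdots\mathcal T_j0$ converges to some $h_t\in\mathcal H$ for every $t$. The maps $D_t(u,v)=u-h_t(v)$ then satisfy

$$\|D_{t+1}(F_t(w))\|\ge(1+2\mu\beta_t)\|D_t(w)\|,\qquad\|D_t(w)\|\le2\|w\|.\tag{A.2}$$

**Step 3: One window.** Let $L\beta_t$ bound the Lipschitz constant of $F_t-I$, and set $T=\min\{\beta_0,\ell/L\}$. For an integer $N$ chosen below, let $t'=t+N\lfloor T/(N\beta_t)\rfloor$. For large $t$, we have $\beta_i\ge\beta_t/2$ on $[t,t')$ and $T/4\le\sum_{t\le i<t'}\beta_i\le T$.

Define $X,X^*$ over this window, and let $\varrho=C_0T\sqrt{\beta_t}$. Let $\hat w_i$ be the orbit of $w_t$ under the maps $F_i$, and let $e^*=\max_{t\le i\le t'}\|w_i-\hat w_i\|$. Summing the recursion gives

$$e^*\le\ell e^*+X^*+\varrho,\qquad\|w_{t'}-\hat w_{t'}-X\|\le\ell e^*+\varrho .$$

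Since $h_{t'}$ is $\ell$-Lipschitz, it follows that

$$\|D_{t'}(w_{t'})-D_{t'}(\hat w_{t'})-X^u\|\le4\ell X^*+3\varrho.\tag{A.3}$$

Choose the sign so that $\pm\langle e,D_{t'}(\hat w_{t'})\rangle\ge0$. This choice is $\mathcal F_{t-1}$-measurable. Split the window into $N$ equal blocks, each of which has $\sigma^2\ge T\beta_t/(8N)$. With conditional probability at least $p^N$, the event in (A.1) occurs in all of them. On that event, (A.3) gives

$$\|D_{t'}(w_{t'})\|\ge\Big(\tfrac{c_1}2\sqrt{NT/8}-3C_0T\Big)\sqrt{\beta_t}=:R_N\sqrt{\beta_t}.\tag{A.4}$$

**Step 4: Escape.** Let $t_1=t'$, $t_{j+1}=(t_j)'$ and $d_j=\|D_{t_j}(w_{t_j})\|$. By (A.2) and (A.3), $d_{j+1}\ge q\,d_j-\varepsilon_j$, where $q=1+\mu T/2$ and $\varepsilon_j$ is the value of $3X^*+3\varrho$ on $[t_j,t_{j+1})$. Doob's inequality gives $\mathbb E[\varepsilon_j\mid\mathcal F_{t_1-1}]\le C_2\sqrt{\beta_t}$, with $C_2$ independent of $N$.

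Choose $N$ so that $R_N\ge4C_2/(q-1)$. By Markov's inequality, $\sum_{j\ge1}q^{-j}\varepsilon_j\le R_N\sqrt{\beta_t}/2$ with probability at least $1/2$ given $\mathcal F_{t_1-1}$. Together with (A.4), this forces $d_j\to\infty$. Hence $\mathbb P(\sup_i\|w_i\|<\infty\mid\mathcal F_{t-1})\le1-p^N/2$ for all large $t$. Lévy's zero–one law completes the proof. ∎

For the last lemma, let $d=3$, $m=1$, $b\in\mathbb R^2$ and $\gamma>0$. Define

$$K_0=\begin{pmatrix}I_2&b&0\\b^T&\|b\|^2+\gamma^2&\gamma\\0&\gamma&0\end{pmatrix},\quad\text{so that}\quad K_0^{-1}=\begin{pmatrix}I_2&0&-b/\gamma\\0&0&1/\gamma\\-b^T/\gamma&1/\gamma&-1\end{pmatrix}.\tag{A.5}$$

Let $E_2=(e_1,e_2)$ and $V=K_0^{-1}E_2$.

**Lemma A.3.** Fix an oblivious sketch, and let $A_0=A(K_0)$ and $M=E_2^TA_0^{-1}V$. Suppose that

$$\det M>0,\qquad y^TMy<0\ \text{ for some }y,\qquad\operatorname{tr}\{A_0(I-K_0^{-1}EE^T)\}>0.\tag{A.6}$$

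Then there is $Q\succ0$ such that the following holds for all small $\eta>0$. The matrices $K_\eta=K_0-\eta E_2QE_2^T$ and $K_\eta^\star=K_\eta-EE^T$ have positive and negative definite reduced Hessians, respectively, and $J_\eta=A(K_\eta)K_\eta^{-1}K_\eta^\star$ is positive stable.

*Proof.* Choose $Q^{-1}\succ0$ close to $yy^T$, so that $\operatorname{tr}(Q^{-1}M)<0$. The $2\times2$ matrix $-Q^{-1}M$ has positive trace and determinant, so it is positive stable. The two reduced Hessians are $I-\eta Q$ and $-\eta Q$.

The Schur complement of the trailing $2\times2$ block of $K_\eta^\star$ is $-\eta Q$. Block inversion gives $(K_\eta^\star)^{-1}=-\eta^{-1}VQ^{-1}V^T+O(1)$. Therefore

$$\eta J_\eta^{-1}\longrightarrow-VQ^{-1}E_2^TA_0^{-1}.$$

The eigenvalues of the limit are $0,0$ and those of $-Q^{-1}M$. Thus the spectrum of $J_\eta$ splits into two pairs, each closed under conjugation. One pair is of order $\eta$ and has positive real parts. The other pair has positive product, because $\det J_\eta>0$ by Lemma 3.1(c). Its sum converges to the trace in (A.6), so it also has positive real parts. ∎

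## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Write $A=A(K)$. The matrix $K$ is nonsingular with $m$ negative eigenvalues, and $K^\star$ has $m+k$ negative eigenvalues. Since $A\succ0$, part (c) follows.

For (b), the matrix $KA^{-1}$ is symmetric and has the inertia of $K$. Consider the symmetric pencil

$$K^\star+sKA^{-1}=KA^{-1}(J+sI),\qquad s\ge0 .$$

It has $m+k$ negative eigenvalues at $s=0$ and $m$ for large $s$. So $k$ of its ordered eigenvalues vanish at positive values of $s$. Hence $\sum_{s>0}\dim\ker(J+sI)\ge k$.

For (a), the spectrum of $A$ lies in $[1-\rho^\tau,1]$. Thus $A^{-1}$ is a positive multiple of $I+D$, where $D$ is symmetric and $\|D\|\le\epsilon:=\rho^\tau/(2-\rho^\tau)$. Condition (4) is equivalent to $\epsilon\kappa<1$. For $\theta\in[0,1]$, let $X=I+\theta D$ and $J_\theta=X^{-1}K^{-1}K^\star$.

Suppose $J_\theta v=\mathrm i\omega v$ with $\omega\in\mathbb R$ and $v\ne0$. Set $y=E\Delta^\star E^Tv=(K-K^\star)v$. Then

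$$K^{-1}y=(I-\mathrm i\omega X)v.\tag{B.1}$$

The matrix $I-\mathrm i\omega X$ is normal, and its eigenvalues have modulus at least one. Hence $\|v\|\le\|K^{-1}\|\|y\|$, and in particular $y\ne0$. Since $\Delta^\star\succeq0$, we also have $\|y\|^2\le\|\Delta^\star\|\,y^*v$. It follows that

$$\operatorname{Re}(y^*Xv)\ge y^*v-\epsilon\|y\|\|v\|\ge(1-\epsilon\kappa)\frac{\|y\|^2}{\|\Delta^\star\|}>0.\tag{B.2}$$

Multiply (B.1) by $y^*$. Both $y^*K^{-1}y$ and $y^*v$ are real, so $\omega\operatorname{Re}(y^*Xv)=0$. By (B.2), $\omega=0$.

Next, the eigenvalue zero is semisimple. Otherwise there are real vectors $v\ne0$ and $v'$ with $K^\star v=0$ and $K^\star v'=KXv$. Then $y=Kv$ and $0=v^TK^\star v'=y^TXv$, which contradicts (B.2).

So, for all $\theta$, zero has algebraic multiplicity $\dim\ker K^\star$, and no other eigenvalue lies on the imaginary axis. By continuity, $\iota(J)=\iota(J_1)=\iota(J_0)$.

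Finally, let $B=H^\star+\Delta^\star$. We have $J_0=I-K^{-1}E\Delta^\star E^T$ and $E^TK^{-1}E=Z(Z^TBZ)^{-1}Z^T$. Apart from eigenvalues equal to one, $J_0$ therefore has the spectrum of

$$I-(Z^TBZ)^{-1}Z^T\Delta^\star Z=(Z^TBZ)^{-1}Z^TH^\star Z .$$

This matrix has real eigenvalues, exactly $k$ of which are negative. ∎

### B.2 Proof of Theorem 3.2

Fix $z^\star\in\mathcal Z$. Lemma 3.1 gives $\iota(J)\ge1$. We first find a neighborhood of $(z^\star,H^\star)$ in which $(z_t,\hat H_t)$ almost surely does not remain forever.

**Splitting.** Let $\mathcal U$ and $\mathcal V_0$ be the real invariant subspaces of $J$ for the eigenvalues with negative and nonnegative real parts. For small $\mu>0$, there is an inner product that makes them orthogonal and satisfies

$$-\langle u,Ju\rangle\ge3\mu\|u\|^2\ \text{ on }\mathcal U,\qquad-\langle v,Jv\rangle\le\tfrac\mu2\|v\|^2\ \text{ on }\mathcal V_0 .$$

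Let $\mathcal V$ be the product of $\mathcal V_0$ and the space of symmetric $d\times d$ matrices. For $\varsigma\in(0,1]$, set $y_t=\varsigma(\hat H_t-H^\star)$ and $w_t=(z_t-z^\star,y_t)$.

**Recursion.** Write $N(z_t,\hat H_t)=A(K_t)K_t^{-1}$. The map $N$ is Lipschitz near $(z^\star,H^\star)$, where it equals $N^\star=A(K)K^{-1}$. By (3), in this neighborhood,

$$z_{t+1}=z_t-\beta_tN(z_t,\hat H_t)\nabla\mathcal L(z_t)+\beta_t(\theta_t^z+r_t),$$

$$y_{t+1}=\Big(1-\frac1{t+1}\Big)y_t+\frac\varsigma{t+1}\{\nabla_x^2\mathcal L(z_t)-H^\star\}+\frac\varsigma{t+1}\{\bar H_t-\nabla^2f(x_t)\}.$$

Here $\theta_t^z$ is $(\bar\alpha_t/\beta_t)\bar p_t$ minus its conditional mean, and $r_t=\mathbb E[(\bar\alpha_t/\beta_t-1)\bar p_t\mid\mathcal F_{t-1}]=O(\sqrt{\beta_t})$. The last term of the second line is the $y$-component of $\beta_t\theta_t$.

Since $1/(t+1)\le\beta_t/\beta_0$, the linear maps $I-\beta_tJ$ and $1-1/(t+1)$ satisfy condition (i) of Lemma A.2 for large $t$. The upper moment bounds in (iii) hold in a fixed neighborhood, uniformly in $\varsigma$.

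**Excitation.** We claim that the range of $N^\star E$ is not contained in $\mathcal V_0$. Let $l^*J=\nu l^*$ with $l\ne0$ and $\operatorname{Re}\nu<0$, so that $l^*$ vanishes on $\mathcal V_0$. If the claim failed, we would have $l^*N^\star E=0$. Since $J=A(K)-N^\star E\Delta^\star E^T$, this would give $l^*A(K)=\nu l^*$, contradicting $A(K)\succ0$.

Hence there is a unit vector $e\in\mathcal U$ for which $x\mapsto\langle e,N^\star Ex\rangle$ is nonzero. By (3) and the law of total variance, conditionally on $\mathcal F_{t-1}$,

$$\operatorname{Var}\langle e,\bar p_t\rangle\ge\operatorname{Var}\langle e,N(z_t,\hat H_t)E\bar g_t\rangle .$$

The right side is bounded away from zero in a fixed neighborhood. Moreover, $\theta_t^z$ differs from the centered $\bar p_t$ by $O(\sqrt{\beta_t})$ in conditional $L^2$. Thus (iii) holds there for large $t$, with constants $c_0\le1\le C_0$ independent of $\varsigma$.

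**Localization.** Let $\epsilon$ be given by Lemma A.2. The remaining part of the drift is

$$g_t(w)=\Big(N^\star\{K^\star(z-z^\star)-\nabla\mathcal L(z)\}-(N-N^\star)\nabla\mathcal L(z),\ \ \frac{\varsigma\{\nabla_x^2\mathcal L(z)-H^\star\}}{(t+1)\beta_t}\Big).$$

On the ball $\|w\|\le r$, its Lipschitz constant is $O(r/\varsigma+\varsigma)$. Choose $\varsigma$, and then $r$, so that this is at most $\epsilon$ and all the preceding bounds hold on the ball. Extend $g_t$ to the whole space by composing it with the projection onto the ball.

Fix a large $t_0$. From the first time $t\ge t_0$ at which $\|w_t\|>r$, continue the recursion with $r_t=0$ and $\theta_t=\pm e$, using independent fair signs. By Lemma A.2, the modified process is almost surely unbounded. Hence $\mathbb P(\|w_t\|\le r\text{ for all }t\ge t_0)=0$. A union over $t_0$ gives the required neighborhood.

**Covering.** Countably many such open neighborhoods cover $\{(z,\nabla_x^2\mathcal L(z)):z\in\mathcal Z\}$. The martingale strong law gives $t^{-1}\sum_{i<t}\{\bar H_i-\nabla^2f(x_i)\}\to0$ almost surely. So if $z_t\to z\in\mathcal Z$, then $\hat H_t\to\nabla_x^2\mathcal L(z)$, and the pair eventually stays in one of these neighborhoods. This event has probability zero. The last statement of the theorem follows from Lemma A.1(b). ∎

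### B.3 Proof of Corollary 3.4

Almost surely, every limit point is one of finitely many KKT points and the increments vanish. Hence $z_t$ converges. Suppose its limit is a strict saddle. Then $K_t\to K$ as in Appendix B.2, and the bounds preceding (5) pass to the limit.

Let $W=Z(Z^TBZ)^{-1}Z^T$. The blocks of $K^{-1}$ are $W$, $(I-WB)G^\dagger$ and its transpose, and $(G^\dagger)^T(BWB-B)G^\dagger$. Each has norm at most $2\Upsilon_B^2/(\gamma_{RH}\gamma_G)$. Since $\|\Delta^\star\|\le\Upsilon_B+\Upsilon_u$, we obtain

$$\kappa\le\frac{4(\Upsilon_B+\Upsilon_u)^3}{\gamma_{RH}\gamma_G}.$$

By (5), $\rho^\tau\kappa\le2^{-10}$, so (4) holds. Theorem 3.2 shows that this case has probability zero. ∎

## C Proofs of Section 4

To construct a trap, it suffices to find a KKT matrix $K$ with $Z^TBZ\succ0$ and a number $\delta>0$ such that $K^\star=K-\delta EE^T$ has index two and $J$ is positive stable. Indeed, multiplying $K$ and $\delta$ by $\gamma_0/\lambda_{\min}(Z^TBZ)$ leaves $J$, $\rho$ and $\kappa$ unchanged. After this scaling, rule (2) returns exactly $\delta I$.

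### C.1 Proof of Lemma 4.1

For $t\ge1$, we have $K_t=K$. By (3), $\mathbb E[\bar p_t\mid\mathcal F_{t-1}]=-Jz_t$ and $\mathbb E[\|\bar p_t\|^2\mid\mathcal F_{t-1}]\le C(1+\|z_t\|^2)$. Let $Y\succ0$ solve $J^TY+YJ=I$, and set $V_t=z_t^TYz_t$. For large $t$,

$$\begin{aligned}\mathbb E[V_{t+1}\mid\mathcal F_{t-1}]&\le V_t-\beta_t\|z_t\|^2+C'\chi_t\|z_t\|(1+\|z_t\|)+C'\beta_t^2(1+\|z_t\|^2)\\&\le V_t-\tfrac12\beta_t\|z_t\|^2+C''\beta_t^2 .\end{aligned}$$

The second line uses Young's inequality and $\chi_t^2/\beta_t=O(\beta_t^2)$. By the theorem of Robbins and Siegmund (1971), almost surely $V_t$ converges and $\sum_t\beta_t\|z_t\|^2<\infty$. Since $\sum_t\beta_t=\infty$, the limit of $V_t$ is zero. ∎

### C.2 Proof of Theorem 4.2(a)

We use a standard fact (Lancaster and Rodman, 1995). Let $X$ be a real square matrix and $h$ a real vector. Suppose that $h^Tu\ne0$ for every eigenvector $u$ of $X$ whose eigenvalue has nonpositive real part. Then

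$$XY+YX^T+Yhh^TY=I$$

has a unique symmetric solution for which $X+Yhh^T$ is positive stable. The gain $q=Yh$ is continuous in $X$ by the implicit function theorem, because the linearization in $Y$ is an invertible Lyapunov operator.

**Step 1: A singular KKT matrix.** The method is equivariant under orthogonal changes of the primal and of the dual coordinates. So we may assume that $s$ is a unit vector proportional to $e_{x_1}-\theta e_{\lambda_1}$, with $\theta\ne0$. Define a KKT matrix $K_0$ as the direct sum of

$$\begin{pmatrix}0&0&\theta&0\\0&1&1&0\\\theta&1&0&1\\0&0&1&0\end{pmatrix}\text{ on }(x_1,x_2,x_3,\lambda_1),\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix}\text{ on }(x_{j+2},\lambda_j),\ \ 2\le j\le m,$$

and $2I$ on the remaining primal coordinates. Its reduced Hessian is $\operatorname{diag}(0,1,2,\dots,2)$, and its kernel is $\mathbb Rs$. For $\delta\in(1,2)$, the matrix $K_0^\star=K_0-\delta EE^T$ is nonsingular and has index two.

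Let $\pi=\mathbb P(S\in\mathbb Rs\setminus\{0\})>0$, let $\Pi=I-ss^T$, and define

$$P_0=\mathbb E\Big[\mathbf 1_{\{S\notin\mathbb Rs\}}\frac{K_0SS^TK_0}{\|K_0S\|^2}\Big].$$

The kernel of $P_0$ is exactly $\mathbb Rs$. For $R$ in the compact convex set $\mathcal R=\{R:0\preceq R\preceq I\}$, let $\Psi=\tau^{-1}P_0^\dagger+\Pi R\Pi$. These matrices are uniformly bounded, satisfy $\Psi\succeq\Pi/\tau$, and do not depend on $\delta$.

**Step 2: No hidden unstable mode.** We claim that, for $\delta$ close to one, there are no $R\in\mathcal R$, $\mu\in\mathbb C$ and unit vector $v\in\mathbb C^n$ with

$$K_0^\star v=\mu K_0\Psi v,\qquad s^Tv=0,\qquad\operatorname{Re}\mu\le0.\tag{C.1}$$

Suppose that solutions exist along a sequence $\delta\downarrow1$. The vector $y=(v-\mu\Psi v)/\delta$ satisfies $K_0y=EE^Tv$. Multiplying by $s^T$ gives $v_{x_1}=0$, and then $s^Tv=0$ gives $v_{\lambda_1}=0$. Rows $\lambda_1$ and $x_2$ give $y_{x_3}=0$ and $y_{x_2}=v_{x_2}$.

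The first block therefore contributes $|v_{x_2}|^2$ to $v^*y$. Every other block contributes at most half its squared norm in modulus. Hence

$$\big|v^*y-|v_{x_2}|^2\big|\le\tfrac12(1-|v_{x_2}|^2),\qquad\mu\,v^*\Psi v=1-\delta\,v^*y .$$

Since $\operatorname{Re}\mu\le0$, these relations force $|v_{x_2}|\to1$. They then give $v^*y\to1$ and $\mu\to0$, so that $y-v\to0$. But row $x_3$ reads $\theta y_{x_1}+y_{x_2}+y_{\lambda_1}=v_{x_3}$. Its left side tends to one in modulus and its right side tends to zero. This proves the claim, and we fix such a $\delta$.

**Step 3: A stabilizing gain.** Let $\Theta=(K_0^\star)^{-1}K_0$, and let the columns of $U$ be an orthonormal basis of $s^\perp$. Set $X=U^T\Psi\Theta U$ and $h^T=s^T\Theta U$.

Suppose $Xu=\nu u$ and $h^Tu=0$ with $u\ne0$. Then $v=\Theta Uu$ is nonzero, $s^Tv=0$, and $\Psi v=\nu Uu$. Thus $\nu\ne0$ and $K_0^\star v=\nu^{-1}K_0\Psi v$. Step 2 gives $\operatorname{Re}\nu>0$. The Riccati fact now provides a continuous $q=q(R)$ such that $X+qh^T$ is positive stable.

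**Step 4: Realizing the gain.** Define

$$w=s+\tau P_0(Rs-Uq),\qquad P=P_0+\pi\frac{ww^T}{\|w\|^2}.$$

Since $s^Tw=1$, we have $0\prec P\preceq I$. By Lemma A.1(c), $R\mapsto R(P)$ is a continuous map of $\mathcal R$ into itself. Take a fixed point, which exists by Brouwer's theorem, and let $A=I-(I-P)^\tau$.

If $Pu=v$, then $P_0u=v-w\,s^Tv$. Hence $K_0P^{-1}=K_0P_0^\dagger(I-ws^T)$. Using $K_0=K_0\Pi$ and $A^{-1}=(\tau P)^{-1}+R$, we obtain

$$K_0A^{-1}=K_0\{\tau^{-1}P_0^\dagger-(\Pi Rs-Uq)s^T+\Pi R\}=K_0(\Psi+Uqs^T).$$

Therefore $\Theta A^{-1}=\Theta U(U^T\Psi+qs^T)$. Its spectrum consists of a simple zero and the $n-1$ eigenvalues of $(U^T\Psi+qs^T)\Theta U=X+qh^T$.

**Step 5: Perturbation.** Since $s_x\ne0$, there is a symmetric $K_1$ with zero dual block and $K_1s=w$. To obtain it, choose $G_1$ with $G_1s_x=w_\lambda$ and a symmetric $B_1$ with $B_1s_x=w_x-G_1^Ts_\lambda$. Let $K_\varepsilon=K_0+\varepsilon K_1$ and $K_\varepsilon^\star=K_\varepsilon-\delta EE^T$.

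The zero eigenvalue of $K_0$ moves to $\varepsilon s^Tw+o(\varepsilon)=\varepsilon+o(\varepsilon)$. So, for small $\varepsilon>0$, the matrix $K_\varepsilon$ has $d$ positive eigenvalues, and its reduced Hessian is positive definite. The matrix $K_\varepsilon^\star$ is still nonsingular with index two.

Since $K_\varepsilon s=\varepsilon w$, dominated convergence gives $P(K_\varepsilon)\to P$. Hence $J_\varepsilon^{-1}\to\Theta A^{-1}$. For small $\varepsilon$, the matrix $J_\varepsilon^{-1}$ thus has $n-1$ eigenvalues with positive real part and one further real eigenvalue. The latter is positive, because $\det J_\varepsilon>0$ by Lemma 3.1(c). ∎

### C.3 Proof of Theorem 4.2(b)

Let $s_i$ be the nonzero atoms, normalized to unit length, and let $\pi_i$ be their masses. By part (a), we may assume that each is either primal or equal to $\pm e_4$. The primal atoms span $\mathbb R^3$, and $\pm e_4$ has positive mass. Rotate the primal coordinates so that the plane $\mathcal T=\operatorname{span}(e_1,e_2)$ is spanned by atoms.

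For a unit vector $\hat b\in\mathcal T$ that is not orthogonal to any atom in $\mathcal T$, define the $2\times2$ matrix

$$W_0=\sum_{s_i\in\mathcal T}\pi_i\frac{s_is_i^T}{(\hat b^Ts_i)^2}\succ0 .$$

We have $\hat b^TW_0\hat b\le1$, whereas $\|W_0\hat b\|\to\infty$ as $\hat b$ becomes orthogonal to one of these atoms. So we can fix $\hat b$ that is not an eigenvector of $W_0$.

Use (A.5) with $\gamma=1$ and $b=\ell\hat b$, and let $\ell\to\infty$. Then $P(K_0)=K_0WK_0$, where $W=\sum_i\pi_is_is_i^T/\|K_0s_i\|^2$ has no primal–dual entries. For atoms in $\mathcal T$, we have $\|K_0s_i\|^2=1+\ell^2(\hat b^Ts_i)^2$. For the other primal atoms, $\|K_0s_i\|\asymp\ell^2$. Hence

$$W_{\mathcal{TT}}=\ell^{-2}(W_0+o(1)),\qquad W_{\mathcal T3}=O(\ell^{-4}),\qquad W_{33}\asymp\ell^{-4}.$$

By block inversion, $\Omega=W^{-1}$ satisfies $\Omega_{\mathcal{TT}}=\ell^2(W_0^{-1}+o(1))$ and $\Omega_{\mathcal T3}=O(\ell^2)$.

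The block rows of $V$ are $I_2,\,0,\,-b^T$, and those of $K_0^{-1}V$ are $I_2+bb^T,\,-b^T,\,0$. With $R=R(P(K_0))$, we get

$$\tau M=V^T\Omega K_0^{-1}V+\tau E_2^TRV=\Sigma+ub^T,$$

where

$$\Sigma=\Omega_{\mathcal{TT}}+\tau R_{\mathcal{TT}}=\ell^2(W_0^{-1}+o(1)),\qquad u=\Omega_{\mathcal{TT}}b-\Omega_{\mathcal T3}-\tau R_{\mathcal T4}=\ell^3(W_0^{-1}\hat b+o(1)).$$

We verify (A.6) for large $\ell$. First, $b^T\Sigma^{-1}u=\ell^2(1+o(1))$, so $\det(\tau M)=(1+b^T\Sigma^{-1}u)\det\Sigma>0$. Second, $\tau M/\ell^4\to W_0^{-1}\hat b\hat b^T$. The quadratic form of this limit takes negative values, because $W_0^{-1}\hat b$ and $\hat b$ are linearly independent. Third, Lemma A.1(c) gives $\operatorname{tr}A_0\ge\sum_i\pi_i$ and

$$\|A_0K_0^{-1}E\|\le\tau\|K_0WE\|\le\tau\sum_{s_i\text{ primal}}\frac{\pi_i}{\|K_0s_i\|}=O(1/\ell).$$

So the trace in (A.6) is positive, and Lemma A.3 applies. ∎

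### C.4 Proof of Theorem 4.4

Let $\epsilon=\rho_0^\tau/(2-\rho_0^\tau)$. The hypothesis gives $1/\kappa_0<\epsilon<1$. Choose $\phi\in(0,\pi/2)$ with $1/\kappa_0<\cos\phi<\epsilon$, and use (A.5) with $b=(\gamma\tan\phi,0)^T$. Let

$$F=\cos\phi\,(e_1e_1^T-e_4e_4^T)-\sin\phi\,(e_1e_4^T+e_4e_1^T),$$

which acts as a reflection on $\operatorname{span}(e_1,e_4)$. Then

$$K_0^{-1}=\frac F{\cos\phi}+e_2e_2^T+\frac{e_3e_4^T+e_4e_3^T}\gamma,\qquad V=(e_1-\tan\phi\,e_4,\ e_2).$$

Fix $\gamma$ so large that $\|K_0^{-1}\|\le1/\cos\phi+1/\gamma<\kappa_0$. For small $\omega>0$, define

$$X_\omega=I-\cos\phi\,F+\omega^2e_1e_1^T-3\omega\cot\phi\,(e_2e_4^T+e_4e_2^T),\qquad A_0=\lambda_{\min}(X_\omega)X_\omega^{-1}.$$

The eigenvalues of $X_0$ are $1,1,1\pm\cos\phi$, and

$$\frac{1-\cos\phi}{1+\cos\phi}>\frac{1-\epsilon}{1+\epsilon}=1-\rho_0^\tau .$$

So, for small $\omega$, the spectrum of $A_0$ lies in $(1-\rho_0^\tau,1]$ and contains $1$.

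We now realize $A_0$ by a sketch. Let $(p_i,y_i)$ be orthonormal eigenpairs of $I-(I-A_0)^{1/\tau}$, so that $p_i\in(1-\rho_0,1]$. Draw $\zeta$ uniformly from $(0,1)$, and let $S$ have the columns $K_0^{-1}y_i$ for which $p_i\ge\zeta$. This fixed distribution satisfies $P(K_0)=\sum_ip_iy_iy_i^T$, and hence $A(K_0)=A_0$.

It remains to verify (A.6). The matrix $M$ is a positive multiple of

$$E_2^TX_\omega V=\begin{pmatrix}\omega^2&0\\3\omega&1\end{pmatrix}.$$

This matrix has determinant $\omega^2$, and its quadratic form at $(1,-\omega)^T$ equals $-\omega^2$.

The columns of $I-K_0^{-1}EE^T$ are $\tan\phi\,e_4$, $0$, $e_3-e_4/\gamma$ and $e_4$. The entries $(1,4)$, $(3,3)$, $(3,4)$ and $(4,4)$ of $X_0^{-1}$ are $-\cot\phi$, $1$, $0$ and $1$. Therefore $\operatorname{tr}\{X_0^{-1}(I-K_0^{-1}EE^T)\}=1$, and the trace in (A.6) is positive for small $\omega$.

Lemma A.3 yields a positive stable $J_\eta$ with $\Delta^\star=I$. By continuity, $\kappa=\|K_\eta^{-1}\|<\kappa_0$ and $\rho<\rho_0$ for small $\eta$. ∎
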